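# A Short Proof of Asymptotic Normality for the Neighbourhood Correlation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

The neighbourhood correlation ratio of Doksum and Froda measures how well a covariate $X$, confined to a fixed interval, explains a response $Y$. We give a short, self-contained proof of their main result, the root-$n$ asymptotic normality of the estimator built from a leave-one-out kernel fit. We keep their conditions: finite fourth moments, bounded conditional variance, a Lipschitz regression function, and a bounded nonnegative kernel of compact support which is bounded below near the origin. The bandwidth $b$ must satisfy $nb^4\to0$ and $nb^2\to\infty$. The first requirement is weaker than their $b=O(n^{-1/3})$. The second is missing from their statement, and we show that without it the conclusion fails in a linear model with normal errors. The proof rests on a least squares identity and a count of kernel weights. It needs no smoothness or uniform bounds for the density of $X$, and it covers a constant regression function.

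*Key words:* correlation ratio, local R-squared, leave-one-out estimator, kernel regression, asymptotic normality.

## 1. Introduction.

Let $\mu(X)=\mathbb E[Y|X]$ be the regression of a response $Y$ on a covariate $X$, and let $\epsilon=Y-\mu(X)$. Pearson's *correlation ratio* is

$$\eta^2=\frac{\operatorname{Var}\mu(X)}{\operatorname{Var}Y}=1-\frac{\operatorname{Var}\epsilon}{\operatorname{Var}Y}.\tag{1.1}$$

Doksum and Samarov, 1995, obtained the large sample theory of several estimators of $\eta^2$, among them the squared sample correlation between the responses and a kernel fit. Doksum and Froda, 1994, localized this estimator to an interval and calibrated it. Their main result, Proposition 6.4, says that the calibrated estimator is asymptotically normal. Its difficult step is their Lemma 6.1, for which the reader is referred to a modification of the proofs of Doksum and Samarov.

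Later work treats related estimators. Huang and Chen, 2008, study an ANOVA R-squared for local polynomial fits, with a smooth design density bounded away from zero. Williamson et al., 2021, and Dette and Han, 2026, have short arguments for R-squared estimators with a general regression fit; they take the rate of the fit as a hypothesis and use a Donsker condition or sample splitting. Bayle et al., 2020, and Chen et al., 2022, replace these devices by stability conditions. Applying such results here would leave their hypotheses to be verified, and would leave the random denominator of the correlation to be controlled.

In this paper we prove the result directly, under the assumptions listed in Section 3. One minus a squared correlation is a normalized least squares residual, and Pythagoras' theorem compares this residual with the true errors. The difference is controlled by the sum of the squared kernel weights, which is $O(1/b)$ for every configuration of the design points. The estimator thus reduces to a smooth function of four ordinary sample variances. We need no density estimate, uniform convergence, U-statistic projection or stability bound. When $\mu$ is not constant on the interval, the reduction uses only Markov's inequality and the law of large numbers. The constant case takes one further argument.

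The ingredients have precedents. The form of the limit, and the insensitivity of a residual sum of squares to first order errors in the fit, go back to Doksum and Samarov, 1995. Our count of weights is a sample version of the covering argument of Devroye and Wagner, 1980, and Spiegelman and Sacks, 1980; see also Györfi et al., 2002, Chapter 5. The second moment bound for a quadratic form with zero diagonal is standard (e.g. Whittle, 1960). In the constant case we rederive the joint normality of a kernel fit at two points (Schuster, 1972), working at Lebesgue points as in Devroye, 1981.

Numbered references to Doksum and Froda are to their 1994 report. We have not consulted the text of their later article (Doksum and Froda, 2000), or the proofs in Doksum and Samarov, 1995, and we use no result from either. Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses the bandwidth. All proofs are in the Appendix.

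## 2. The Neighbourhood Correlation Ratio and its Estimator.

Fix $N_h=[x-h,x+h]$, with $h>0$. Let $W$ be the indicator of $X\in N_h$, and let $P_h=\mathbb EW$. For a variable $Z$, write $z_h$ and $\sigma^2_{Z,h}$ for its mean and variance given $X\in N_h$. The conditional version of (1.1) and the relative variance of $X$ are

$$\eta^2_{CO,h}=1-\frac{\sigma^2_{\epsilon,h}}{\sigma^2_{Y,h}},\qquad \tau_h^2=\frac{\sigma^2_{X,h}}{\operatorname{Var}X}.$$

The calibrated, or neighbourhood, correlation ratio is

$$\eta^2_{CA,h}=g(\eta^2_{CO,h},\tau_h^2),\qquad g(u,v)=\frac{u}{u+v(1-u)}.\tag{2.1}$$

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, of which the first $n$ are observed. The leave-one-out Nadaraya-Watson fit at $X_i$, with kernel $K$ and nonrandom bandwidth $b=b_n$, is

$$\widehat\mu_i=\sum_{j}s_{ij}Y_j,\qquad s_{ii}=0,\qquad s_{ij}=\frac{K((X_i-X_j)/b)}{\sum_{k\ne i}K((X_i-X_k)/b)}\quad(j\neq i).\tag{2.2}$$

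If the denominator vanishes we call $X_i$ *isolated*. In that case, following Section 7 of Doksum and Froda, $\widehat\mu_i$ is the average of the responses at the two adjacent design points (the one adjacent point, if $X_i$ is extreme), and $s_{ij}$ denotes the corresponding weights. So the weights always depend only on the design $\mathcal X=(X_1,\dots,X_n)$, are nonnegative, and satisfy $s_{ii}=0$ and $\sum_js_{ij}=1$.

Let $J=\{i\le n:X_i\in N_h\}$ have $n_h$ elements. For vectors $u,v\in\mathbb R^n$, with means $\bar u,\bar v$ over $J$, put

$$\langle u,v\rangle=\sum_{i\in J}(u_i-\bar u)(v_i-\bar v),\qquad\|u\|^2=\langle u,u\rangle.$$

Inside these brackets $X,Y,\epsilon,\mu,\widehat\mu$ stand for the vectors with entries $X_i,Y_i,\epsilon_i,\mu(X_i),\widehat\mu_i$. With $s_X^2$ the variance of all $n$ design points (divisor $n$), the estimators are

$$\widehat\eta^2_{CO,h}=\frac{\langle Y,\widehat\mu\rangle^2}{\|Y\|^2\|\widehat\mu\|^2},\qquad \widehat\tau_h^2=\frac{\|X\|^2/n_h}{s_X^2},\qquad \widehat\eta^2_{CA,h}=g(\widehat\eta^2_{CO,h},\widehat\tau_h^2).\tag{2.3}$$

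They may be defined arbitrarily when a denominator is zero, an event whose probability will be seen to tend to zero.

## 3. Asymptotic Results.

The conditions are numbered as in Doksum and Froda.

**Assumptions.**

1) $\mathbb EX^4<\infty$ and $\mathbb EY^4<\infty$;
2) $\sigma^2(z)=\operatorname{Var}(Y|X=z)\le\bar\sigma^2<\infty$ for all $z$;
3) $\widehat\mu$ is the leave-one-out fit (2.2);
4) $0\le K\le k_1<\infty$, $K=0$ outside $[-R,R]$, and $K\ge k_0>0$ on $[-a,a]$, for some $R,a>0$;
5) $nb^4\to0$ and $nb^2\to\infty$;
6) $\mu$ is Lipschitz, with constant $L$;
7) $X$ has a density $f$, $P_h>0$, and $\sigma^2_{Y,h}>0$.

Assumption 7 follows from their condition that $f$ be positive near $x$, once $\eta^2_{CO,h}$ is defined at all. We do not need their symmetry of $K$. Assumption 5 is discussed in Section 4. It says exactly that

$$r_n=nb^2+1/b=o(\sqrt n).$$

Assumptions 1–7 are in force throughout this section. The first lemma bounds the error of the fit, $\delta=\widehat\mu-\mu$.

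**Lemma 3.1.** *$\|\delta\|^2=O_P(r_n)$ and $\langle\epsilon,\delta\rangle^2=O_P(r_n)$.*

The second says that the fit is not too flat. It is immediate unless $\mu$ is constant on $N_h$.

**Lemma 3.2.** *$1/\|\widehat\mu\|=O_P(1)$.*

Together they remove the smoother from the problem.

**Lemma 3.3.** *$\widehat\eta^2_{CO,h}=1-\|\epsilon\|^2/\|Y\|^2+O_P(r_n/n)$.*

To state the main result, define the centred, square integrable variables

$$\phi_{CO}=\frac{W}{P_h}\,\frac{(1-\eta^2_{CO,h})(Y-y_h)^2-\epsilon^2}{\sigma^2_{Y,h}},$$

$$\phi_T=\tau_h^2\left\{\frac W{P_h}\left[\frac{(X-x_h)^2}{\sigma^2_{X,h}}-1\right]-\left[\frac{(X-\mathbb EX)^2}{\operatorname{Var}X}-1\right]\right\}.$$

Let $M_{CO}$ and $M_T$ be their variances and $M_{T,CO}$ their covariance, and let $D_h=\eta^2_{CO,h}+\tau_h^2(1-\eta^2_{CO,h})$.

**Proposition 3.4** (Doksum and Froda, Proposition 6.4). *Under Assumptions 1–7, $\sqrt n\,(\widehat\eta^2_{CO,h}-\eta^2_{CO,h},\ \widehat\tau_h^2-\tau_h^2)$ converges in law to a centred normal vector with the covariance matrix of $(\phi_{CO},\phi_T)$, and*

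$$\sqrt n\,[\widehat\eta^2_{CA,h}-\eta^2_{CA,h}]\xrightarrow{\mathcal L}\mathcal N(0,M_{CA}),$$

*where*

$$M_{CA}=\frac{\tau_h^4M_{CO}+\eta^4_{CO,h}(1-\eta^2_{CO,h})^2M_T-2\tau_h^2\,\eta^2_{CO,h}(1-\eta^2_{CO,h})M_{T,CO}}{D_h^4}.$$

*The values $\eta^2_{CO,h}=0$ and $1$ are allowed, with $\mathcal N(0,0)$ read as the point mass at zero.*

**Remark 3.1.** If the true $\tau_h^2$ is used in place of $\widehat\tau_h^2$, the same proof applies with $\phi_T=0$. This gives their Proposition 6.2.

**Remark 3.2.** Their expansion (6.7), and the first term of their (6.8), omit the factor $1/P_h$ which appears in $\phi_{CO}$ and $\phi_T$. This does not affect the statement of their Proposition 6.4, which is in terms of asymptotic variances. Our $D_h$ is the one displayed in their Proposition 6.2; their (3.2) equals $\sigma^2_{Y,h}D_h$.

**Remark 3.3.** Accuracy of the fit alone does not settle the constant case. If $\widehat\mu_i$ were the mean of the other responses in $N_h$, it would be very accurate for constant $\mu$, and yet $\widehat\eta^2_{CO,h}$ would equal 1. Lemma 3.2 excludes this behaviour.

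## 4. The Condition on the Bandwidth.

Doksum and Froda ask only that $b=O(n^{-1/3})$. If this means that $b$ is of exact order $n^{-1/3}$, then Assumption 5 holds, and the remainder in Lemma 3.3 is $O_P(n^{-2/3})$. If it is only an upper bound, then their statement needs the correction $nb^2\to\infty$, as the next result shows.

**Proposition 4.1.** *Let $X$ be uniform on $[0,1]$, let $Y=X+\epsilon$ with $\epsilon$ standard normal and independent of $X$, and let $x=h=1/2$. Under Assumptions 3 and 4, if $\liminf nb^2<\infty$, then $\sqrt n\,[\widehat\eta^2_{CA,h}-\eta^2_{CA,h}]$ does not converge to a centred normal law, degenerate or not.*

This model satisfies all their other conditions. Hence, among the sequences $b=O(n^{-1/3})$, Proposition 3.4 covers exactly those for which their assertion is true. Proposition 4.1 plays no part in the proof of Proposition 3.4.

## 5. Appendix.

We first prove the results of Section 3. Given $\mathcal X$, the $\epsilon_i$ are independent and centred, with variances at most $\bar\sigma^2$. We repeatedly use Markov's inequality in the following form: if $U_n\ge0$ and $\mathbb E[U_n|\mathcal X]\le V_n$, then $U_n=O_P(1)V_n$.

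**Proof of Lemma 3.1.** Write $\delta_i=\beta_i+\sum_js_{ij}\epsilon_j$, where $\beta_i=\sum_js_{ij}[\mu(X_j)-\mu(X_i)]$. We first show that

$$T=\sum_{i\in J}\Big(\beta_i^2+\bar\sigma^2\sum_js_{ij}^2\Big)=O_P(r_n).\tag{5.1}$$

Cut $N_h$ into $O(1/b)$ consecutive cells of length $ab$, the last possibly shorter. If a cell holds $m\ge2$ design points, each of them has denominator at least $(m-1)k_0\ge mk_0/2$ in (2.2), so its weights are at most $2k_1/(mk_0)$. This bound on the weights is trivial when $m=1$. Since the weights of each point sum to one,

$$\sum_{X_i\in\text{cell}}\ \sum_js_{ij}^2\ \le\sum_{X_i\in\text{cell}}\max_js_{ij}\ \le\ 2k_1/k_0.\tag{5.2}$$

If $X_i$ is not isolated, then $|\beta_i|\le LRb$. Each cell holds at most one isolated point, and for it $|\beta_i|\le L\ell$. Here $\ell$ is the distance between the first term of $X_1,X_2,\dots$ to fall left of $N_h$ and the first to fall right of it (use the endpoint of $N_h$ if there is no such term). It is finite and does not depend on $n$. Summing over points and cells gives (5.1).

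Now $\mathbb E[\sum_{i\in J}\delta_i^2|\mathcal X]\le T$, so $\|\delta\|^2\le\sum_{i\in J}\delta_i^2=O_P(r_n)$. Next, because $s_{ii}=0$,

$$\sum_{i\in J}\epsilon_i\delta_i=\sum_iW_i\beta_i\,\epsilon_i+\sum_{i<j}(W_is_{ij}+W_js_{ji})\,\epsilon_i\epsilon_j.$$

Given $\mathcal X$, all terms on the right are orthogonal, so the conditional second moment of the sum is at most $2\bar\sigma^2T$. Finally, $\langle\epsilon,\delta\rangle$ differs from this sum by $n_h\bar\epsilon\bar\delta$, whose square is at most $n_h\bar\epsilon^2\sum_{i\in J}\delta_i^2=O_P(1)O_P(r_n)$. $\square$

**Proof of Lemma 3.2.** If $\eta^2_{CO,h}>0$, then $\|\mu\|^2/n$ has a positive limit, while $\|\delta\|^2/n\to0$ in probability. Hence $\|\widehat\mu\|\ge\|\mu\|-\|\delta\|\to\infty$.

Suppose that $\eta^2_{CO,h}=0$, so that $\mu(X)=y_h$ almost surely on $\{X\in N_h\}$. We show that many pairs of fitted values differ by more than $n^{-1/2}$.

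By Lebesgue's differentiation theorem, an integrable function $q$ satisfies $b^{-1}\int_{|t-z|\le Rb}|q(t)-q(z)|\,dt\to0$ at almost every $z$. At such points

$$b^{-1}\int K^k\big((z-t)/b\big)\,q(t)\,dt\to q(z)\int K^k,\qquad k=1,2,4.\tag{5.3}$$

Let $G$ be the set of interior points $z$ of $N_h$ at which $f(z)\sigma^2(z)>0$ and (5.3) holds for the three integrable functions $f$, $f\sigma^2$ and $f\,\mathbb E[\epsilon^4|X=\cdot\,]$. Then $p=\Pr(X\in G)>0$, because $\mathbb E[W\sigma^2(X)]=P_h\sigma^2_{Y,h}>0$.

Condition on $X_1=z_1$ and $X_2=z_2$, distinct points of $G$, and let $K_{ij}=K((z_i-X_j)/b)$. For large $n$ the intervals $[z_i-Rb,z_i+Rb]$ are disjoint and lie in $N_h$. So, unless $X_i$ is isolated,

$$\sqrt{nb}\,(\widehat\mu_i-y_h)=\frac{(nb)^{-1/2}\sum_{j\ge3}K_{ij}\epsilon_j}{(nb)^{-1}\sum_{j\ge3}K_{ij}},\qquad i=1,2.$$

By (5.3) and Chebyshev's inequality, the denominators tend in probability to $f(z_i)\int K>0$. The pair of numerators is a sum of independent centred vectors. Its coordinates are uncorrelated, since $K_{1j}K_{2j}=0$. By (5.3), their variances tend to $f(z_i)\sigma^2(z_i)\int K^2>0$, and the fourth moments of the summands add up to $O(1/(nb))$. Lyapunov's central limit theorem now shows that $\sqrt{nb}\,(\widehat\mu_1-\widehat\mu_2)$ has a nondegenerate normal limit. Since $b\to0$, the conditional probability that $|\widehat\mu_1-\widehat\mu_2|\le n^{-1/2}$ tends to zero.

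There are $(p^2+o_P(1))n^2$ ordered pairs $i\ne j$ with $X_i,X_j\in G$. By dominated convergence and exchangeability, the expected number of them with $|\widehat\mu_i-\widehat\mu_j|\le n^{-1/2}$ is $o(n^2)$. Therefore

$$\|\widehat\mu\|^2=\frac1{2n_h}\sum_{i,j\in J}(\widehat\mu_i-\widehat\mu_j)^2\ge\frac{p^2}2+o_P(1).\qquad\square$$

**Proof of Lemma 3.3.** The distance from $Y$ to the line spanned by $\widehat\mu$ is unchanged when $Y$ is replaced by $Y-\widehat\mu=\epsilon-\delta$. By Pythagoras' theorem,

$$\|Y\|^2(1-\widehat\eta^2_{CO,h})=\min_t\|Y-t\widehat\mu\|^2=\|\epsilon-\delta\|^2-\frac{\langle\epsilon-\delta,\widehat\mu\rangle^2}{\|\widehat\mu\|^2}.\tag{5.4}$$

By Lemma 3.1, $\|\epsilon-\delta\|^2=\|\epsilon\|^2+O_P(r_n)$. Since $\mathbb E[\langle\epsilon,\mu\rangle^2|\mathcal X]\le\bar\sigma^2\|\mu\|^2$ and $\|\mu\|\le\|\widehat\mu\|+\|\delta\|$, the two preceding lemmas also give

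$$\frac{|\langle\epsilon-\delta,\widehat\mu\rangle|}{\|\widehat\mu\|}\le\frac{O_P(1)(\|\widehat\mu\|+\|\delta\|)+|\langle\epsilon,\delta\rangle|}{\|\widehat\mu\|}+\|\delta\|=O_P(\sqrt{r_n}).$$

So (5.4) equals $\|\epsilon\|^2+O_P(r_n)$. Divide by $\|Y\|^2$, noting that $\|Y\|^2/n\to P_h\sigma^2_{Y,h}>0$. $\square$

**Proof of Proposition 3.4.** Each of $Z=X,Y,\epsilon$ has a finite fourth moment, so

$$\begin{aligned}\frac{\|Z\|^2}{n_h}-\sigma^2_{Z,h}&=\frac1{n_h}\sum_iW_i\big[(Z_i-z_h)^2-\sigma^2_{Z,h}\big]-(\bar Z-z_h)^2\\&=\frac1{nP_h}\sum_iW_i\big[(Z_i-z_h)^2-\sigma^2_{Z,h}\big]+O_P(1/n).\end{aligned}\tag{5.5}$$

The same expansion, with $W\equiv1$, holds for $s_X^2$. Linearize the two ratios $\|\epsilon\|^2/\|Y\|^2$ and $\widehat\tau_h^2$, and use Lemma 3.3 with $r_n=o(\sqrt n)$. This gives

$$\sqrt n\,\big(\widehat\eta^2_{CO,h}-\eta^2_{CO,h},\ \widehat\tau_h^2-\tau_h^2\big)=n^{-1/2}\sum_i(\phi_{CO},\phi_T)(X_i,Y_i)+o_P(1),$$

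and the central limit theorem yields the first assertion. Since $X$ has a density, $\tau_h^2>0$, and hence $D_h>0$. The function $g$ is therefore differentiable at $(\eta^2_{CO,h},\tau_h^2)$, with gradient

$$D_h^{-2}\big(\tau_h^2,\ -\eta^2_{CO,h}(1-\eta^2_{CO,h})\big).$$

The delta method yields the second assertion. $\square$

This completes the proof of the main result. It remains to justify the lower bound on the bandwidth.

**Proof of Proposition 4.1.** Here $J=\{1,\dots,n\}$ and $\widehat\tau_h^2=\tau_h^2=1$, so calibration has no effect and we drop the subscripts. Pass to a subsequence on which $nb^2$ is bounded, and suppose that $Z_n=\sqrt n(\widehat\eta^2-\eta^2)$ has a centred normal limit. By (5.5), so does $Z_n^0=\sqrt n(1-\|\epsilon\|^2/\|Y\|^2-\eta^2)$. We show that $Z_n$ is shifted to the left of $Z_n^0$.

Let $S=(s_{ij})$, and let $|\cdot|$ be the Euclidean norm. A column of $S$ receives total weight at most 2 from isolated points. Its other entries come from a bounded number of cells. By (5.2) the column sums are thus at most a constant $C$, and Jensen's inequality gives $|Sv|^2\le C|v|^2$ for all $v$. If row $i$ has $m_i$ nonzero entries, then

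$$\sum_{i,j}s_{ij}^2\ge\sum_i\frac1{m_i}\ge\frac{n^2}{\sum_im_i},\qquad\mathbb E\sum_im_i\le2n+2Rbn^2=O(n^{3/2}).\tag{5.6}$$

Let $Q$ project $\mathbb R^n$ orthogonally onto the complement of the span of $(1,\dots,1)$ and $(X_1,\dots,X_n)$. Put $w=Q\widehat\mu=QS\mu+QS\epsilon$ and $V=\mathbb E[\,|w|^2|\mathcal X]$. As $I-Q$ has rank two, $V\ge\sum s_{ij}^2-2C$. By (5.6), $V/\sqrt n$ is bounded away from zero in probability.

Given $\mathcal X$, the moment formulas for normal quadratic forms show that $|w|^2$ has variance at most $4CV$. They also show that $\epsilon^{\top}w$ has variance at most $2V$ and mean $\operatorname{tr}QS=-\operatorname{tr}(I-Q)S$, which is at most $2\sqrt C$ in absolute value. Hence

$$|w|^2=V(1+o_P(1)),\qquad\epsilon^\top w=o_P(V).$$

The minimizer $t$ in (5.4) satisfies $t^2=\widehat\eta^2\|Y\|^2/\|\widehat\mu\|^2$. It is bounded away from zero in probability, because $\widehat\eta^2\to\eta^2>0$ and $\|\widehat\mu\|^2\le C|Y|^2$. Also $QY=Q\epsilon$, and $\|\epsilon\|^2-|Q\epsilon|^2$ has a $\chi^2_1$ law. Therefore

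$$\|Y\|^2(1-\widehat\eta^2)=\|Y-t\widehat\mu\|^2\ge|Q\epsilon-tw|^2=\|\epsilon\|^2+t^2V(1+o_P(1)).$$

It follows that for each $\gamma>0$ there is $c>0$ with $\Pr(Z_n^0-Z_n\ge c)\ge1-\gamma$ for large $n$. Since $Z_n^0$ is tight, this implies

$$\liminf\mathbb E[\arctan Z_n^0-\arctan Z_n]>0.$$

But $\mathbb E\arctan Z_n^0$ and $\mathbb E\arctan Z_n$ both tend to zero, because the two limit laws are symmetric. This is a contradiction. $\square$
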